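# Proximal Sinkhorn with a Fixed Number of Sweeps: Convergence and Divergence of Entropic Douglas–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A widely used solver for unregularised optimal transport alternates a multiplicative proximal step with a fixed number of warm-started Sinkhorn sweeps. It is known as IPOT and, with one sweep, as Bregman Douglas–Rachford splitting. Whether it always converges has been an open question. We show that it does not. There is a $7\times3$ problem with a unique optimal plan on which, for any fixed number of sweeps and every sufficiently small proximal parameter, the iterates oscillate forever from the standard initialisation. Even their averages remain infeasible. We also show that on every problem the method converges to the optimal plan of maximum entropy once the proximal parameter is large enough.

## I. Introduction

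Optimal transport compares two probability vectors $r\in\mathbb R^m_{>0}$ and $c\in\mathbb R^n_{>0}$ through the linear programme

$$\min\{\langle C,X\rangle : X\ge0,\ X\mathbf 1=r,\ X^\top\mathbf 1=c\}.$$

Sinkhorn's algorithm is highly parallel, but solves only an entropically regularised version. Xie *et al.* [2] proposed IPOT to remove the regularisation at little extra cost. Given a proximal parameter $\eta>0$ and an integer $L\ge1$, iteration $k$ sets $Q=X^{k-1}\odot e^{-C/\eta}$ and $v=v^{k-1}$, and performs

$$
\begin{aligned}
&u\gets r/(Qv),\quad v\gets c/(Q^\top u)\qquad\text{(one sweep, repeated $L$ times)},\\
&X^k=\operatorname{diag}(u)\,Q\operatorname{diag}(v),\qquad v^k=v .
\end{aligned}\tag{1}
$$

Exponentials and divisions are entrywise. A *standard start* has $v^0=\mathbf 1$, with $X^0$ either constant or equal to $rc^\top$.

The usual choice is $L=1$, whereas the guarantees for inexact proximal methods require the inner problems to be solved with increasing accuracy [2], [5]. Ma, Xiao and Zhao [3] obtained the case $L=1$ as Bregman Douglas–Rachford splitting (BDRS) with the entropy kernel. They point out that an assumption of their convergence theorem excludes optimal transport. Xu and Ma [4] have since built GPU solvers on this iteration with constant $\eta$.

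Related methods do have guarantees, but use different updates. These include Bregman ADMM [6] and annealed Sinkhorn with vanishing increments in inverse temperature [7]. To the best of our knowledge, neither a convergence proof nor a provably divergent problem was known for (1) with $L$ and $\eta$ fixed.

One step of our convergence proof uses a bound from Baxter's analysis of parallel belief propagation [1]. There, the messages are written on a logarithmic scale, the Jacobian is bounded by an extremal distribution on two labels, and the bound yields a fixed point that is differentiable in the parameters. A Sinkhorn sweep is a pair of such messages along one edge. Applied to (1), the same bound shows that the Jacobian has spectral radius below one at *every* state. This gives convergence when the fixed point moves slowly, but it does not prevent large oscillations.

### A. Contributions

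For every fixed $L$, including the BDRS case $L=1$, we prove two results.

- **Convergence for large $\eta$** (Theorem II.2). This holds for every problem, including degenerate ones. The rate is linear when the limiting plan has connected support.
- **Divergence for small $\eta$** (Theorem III.3). A single problem defeats the standard start whenever $\eta L$ is small enough, and defeats some positive start for every $\eta$. The failure persists with uniform marginals and squared Euclidean costs in the plane.

## II. Convergent estimation of transport plans

For $t\ge0$ and $g\in\mathbb R^n$, define

$$Y_t(g)_{ij}=r_i\frac{e^{g_j-tC_{ij}}}{\sum_l e^{g_l-tC_{il}}},\qquad y=Y_t(g)^\top\mathbf 1,\qquad S_t(g)=g+\ln(c/y).\tag{2}$$

Thus $S_t$ is one sweep at inverse temperature $t$. We consider $g$ modulo constants, with norm $\operatorname{osc}g=\max g-\min g$.

Put $T_k=k/\eta$ and $g^k=g^{k-1}+\ln v^k$, where $g^{-1}=g^0$ is $0$ or $\ln c$ according to the start. By induction, $X^k$ is a row scaling of $(e^{g^k_j-T_kC_{ij}})$. The warm start adds $\ln v^{k-1}=g^{k-1}-g^{k-2}$ before the sweeps begin, so (1) becomes

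$$g^k=S_{T_k}^L(2g^{k-1}-g^{k-2}).\tag{3}$$

This reading as annealing with extrapolation is close to the debiased annealing of [7], and we claim no novelty for it. Write $F_t(g,g')=(S_t^L(2g-g'),g)$ for the map on consecutive pairs.

### A. Derivatives of one iteration

**Theorem II.1.** *Let $\Delta=\max|C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}|$ and $b=\tanh(t\Delta/4)$. Then $S_t$ is a contraction with factor $b^2$, and its fixed point $g^*(t)$ is continuously differentiable in $t$. At every state, the Jacobian of $F_t$ has spectral radius at most $b^L<1$.*

*Proof:* With $Y=Y_t(g)$, differentiation gives a product of two stochastic matrices:

$$B=D_gS_t=\big(\operatorname{diag}(y)^{-1}Y^\top\big)\big(\operatorname{diag}(r)^{-1}Y\big).\tag{4}$$

In either factor, any row is obtained from any other row $p$ by multiplying by weights $\lambda_j\in[\lambda_0,1]$ and normalising, where $\lambda_0=e^{-t\Delta}$. With $\bar\lambda=\sum_jp_j\lambda_j$, the two-label bound of [1] (see Appendix A) reads

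$$\frac12\sum_jp_j\frac{|\lambda_j-\bar\lambda|}{\bar\lambda}\le\frac{1-\sqrt{\lambda_0}}{1+\sqrt{\lambda_0}}=b.\tag{5}$$

Each factor therefore contracts oscillations by $b$, which recovers the rate of Franklin and Lorenz [8]. Since $I-B$ is invertible modulo constants, the implicit function theorem applies to $g^*(t)$.

The matrix $B$ is self-adjoint and positive semidefinite in $\ell^2(y)$. Modulo constants, its eigenvalues thus lie in $[0,b^2]$. For $L=1$, each eigenvalue $s$ contributes the roots of

$$\lambda^2-2s\lambda+s=0\tag{6}$$

to the spectrum of $DF_t$, and both roots have modulus $\sqrt s\le b$. For general $L$ at the fixed point, all sweeps have the same Jacobian, so $s$ is replaced by $s^L$. This proves the spectral bound at every state for $L=1$, and at the fixed point for every $L$. The last assertion of the theorem is made, and used below, only in these two cases. ∎

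### B. Convergence for a large proximal parameter

Let $\pi$ be the optimal plan of maximum entropy. The matrix $\pi_t=Y_t(g^*(t))$ is the entropically regularised optimal plan, and $\pi_t\to\pi$ as $t\to\infty$ [9, Prop. 4.1].

**Theorem II.2.** *For every $(r,c,C)$ and $L$, there is an $\eta_0$ such that $X^k\to\pi$ from a standard start whenever $\eta\ge\eta_0$. If the bipartite support graph of $\pi$ is connected, the convergence is linear.*

*Proof:* Let $(\varphi,\psi)$ be dual optimal. The reduced cost $\bar C_{ij}=C_{ij}-\varphi_i-\psi_j$ is non-negative and vanishes on the support of $\pi$. Put $\beta=\ln v-\psi/\eta$ and, with variances taken under $c$,

$$\mathcal E_k=\mathrm{KL}(\pi\|X^k)+\frac1{2L}\operatorname{Var}\beta^k .$$

This is an entropic analogue of the usual Lyapunov function for ADMM [10].

*Step 1: local descent.* Within an iteration $k\ge2$, let $\beta_0,\dots,\beta_L$ be the successive values of $\beta$. Let $\delta_\ell=\beta_\ell-\beta_{\ell-1}$, and let $Y_\ell$ be the matrix after the row scaling of sweep $\ell$. Appendix B shows that if every $\operatorname{osc}\beta_\ell\le1/4$, then

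$$\mathcal E_{k-1}-\mathcal E_k\ge\frac1L\sum_{\ell=1}^L\Big(\frac{\langle\bar C,Y_\ell\rangle}{\eta}+\frac14\operatorname{Var}\delta_\ell\Big).\tag{7}$$

The $\beta_\ell$ are obtained by sweeping the matrix $X^{k-1}\odot e^{-\bar C/\eta}$, which is entrywise at least as close to $\pi$ as $X^{k-1}$ is. They vanish when this matrix is $\pi$ and $\beta_0=0$, and they are continuous near that point.

By Pinsker's inequality there is therefore an $\varepsilon>0$, independent of $\eta$, such that $\mathcal E_{k-1}\le\varepsilon$ implies (7). Once $\mathcal E_k\le\varepsilon$, inequality (7) holds at all later iterations.

*Step 2: reaching this region.* Choose $T>0$ with $\mathrm{KL}(\pi\|\pi_T)<\varepsilon/2$. We follow the classical argument for slowly varying systems [11]. For $t\in[0,T]$, let $J_t$ be the Jacobian of $F_t$ at $q_t=(g^*(t),g^*(t))$, and set

$$|e|_t^2=\sum_{p\ge0}|J_t^pe|^2 .$$

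By Theorem II.1 and compactness, these norms vary continuously with $t$, and $J_t$ contracts $|\cdot|_t$ by a uniform factor. Hence there is a $\kappa<1$ such that, for all small $a>0$, $F_t$ maps the $|\cdot|_t$-ball of radius $a$ about $q_t$ into that of radius $\kappa a$. For large $\eta$, the latter lies in the ball of radius $a$ for the parameter $t+1/\eta$.

Since $S_0$ is constant, $(g^2,g^1)\to q_0$ as $\eta\to\infty$. The iterates thus enter these balls and stay in them until $k=\lfloor\eta T\rfloor$. As $a$ is arbitrary, at that index $X^k\to\pi_T$ and $\operatorname{osc}\beta^k\to0$ as $\eta\to\infty$. So $\mathcal E_k<\varepsilon$ for all large $\eta$.

*Step 3: the limit.* Summing (7) gives $\langle\bar C,Y_L\rangle\to0$ and $\operatorname{Var}\delta_L\to0$. Since $\sum_jc_je^{-\delta_{L,j}}=1$, we have $\delta_L\to0$ and $X^k-Y_L\to0$. Every cluster point $\bar X$ is therefore feasible and optimal. Its support contains that of $\pi$, because $\mathcal E_k$ is bounded.

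The matrix $\ln X^k$ is the sum of a row term, a column term and $-T_k\bar C$. Hence $\langle\bar X-\pi,\ln X^k\rangle=0$. Passing to the limit,

$$\langle\bar X,\ln\bar X\rangle=\langle\pi,\ln\bar X\rangle\le\langle\pi,\ln\pi\rangle .$$

The optimal plan of maximum entropy is unique, so $\bar X=\pi$.

*Step 4: the rate.* The vectors $g^k-T_k\psi$ obey (3) with cost $\bar C$. If the support of $\pi$ is connected, they converge modulo constants, since their differences along the support are logarithms of ratios of entries of $X^k$.

The kernels $e^{-T_k\bar C}$ converge exponentially fast. For the limiting kernel, (4) is evaluated at $Y=\pi$ and is irreducible, so its eigenvalues modulo constants lie in $[0,1)$. By (6), the limiting iteration is a local contraction in a suitable norm. The error thus satisfies $e_k\le\kappa e_{k-1}+O(\kappa^k)$ for some $\kappa<1$, and decays geometrically. ∎

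## III. A synthetic problem on which the iteration diverges

Equation (3) describes a particle that keeps its velocity and receives the force $\ln(c/y)$ at each sweep. Far from equilibrium this force need not be conservative. We construct a cycle along which it supplies energy.

### A. Synthetic data

Let $N\ge20$ and $H\ge10^4$ be integers, and put $M=2H$. The seven rows are as follows.

| row $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $r_i$ | $1$ | $N^{18}$ | $N^{19}$ | $N^{31}$ | $N^{32}$ | $N^{37}$ | $N^{38}$ |
| $a_i$ | $0$ | $0$ | $M$ | $13$ | $8$ | $M$ | $M$ |
| $b_i$ | $M$ | $25$ | $0$ | $46$ | $M$ | $70$ | $M$ |

With $R=\sum_i r_i$, the columns $0,1,2$ have masses and costs

$$c=(R-N^{16}-N^{21},\ N^{16},\ N^{21}),\qquad C_{i\cdot}=(H+10,\ a_i+10,\ b_i).$$

We leave the masses unnormalised, since dividing them by $R$ does not change (3). Introduce the coordinates

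$$x_k=g_1^k-g_0^k+HT_k,\qquad z_k=g_2^k-g_0^k+(H+10)T_k .$$

At inverse temperature $T$, row $i$ is shared among the columns in the proportions

$$1:e^{x-a_iT}:e^{z-b_iT}.\tag{8}$$

As $T_k$ is linear in $k$, iteration $k$ applies $L$ sweeps to the point $\tilde x_k=2x_{k-1}-x_{k-2}$, $\tilde z_k=2z_{k-1}-z_{k-2}$.

The optimal plan is unique and non-degenerate. Indeed, at $(x,z)=(8T,46T)$ the largest terms in (8) assign row 1 to column 1, rows 2 and 3 to column 2, and rows 6 and 7 to column 0. Row 4 is tied between columns 0 and 2, and row 5 between columns 0 and 1. These nine entries form a spanning tree carrying a positive feasible flow, so complementary slackness applies.

### B. Methods – The effect of one sweep

Put $\phi=L\ln N$ and $\mu=25\phi$, and write $x^+=\max(x,0)$. Call iteration $k$ *regular* if $T_k\ge\mu$ and $\tilde x_k,\tilde z_k\le(M-2)T_k$. We need three estimates, derived in Appendix C.

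**(E1)** After each sweep of a regular iteration, $|x-\tilde x_k^+|\le\mu$ and $|z-\tilde z_k^+|\le\mu$.

**(E2)** A sweep from a point with $0\le x\le MT$ and $z\le25T$ decreases $x$ by at least $\ln N$.

**(E3)** Let $\xi=x/T$ and $\zeta=z/T$ be at most $M-1$, and put $\Gamma(\xi)=46+(\xi-13)^+$. As $N\to\infty$ and $T/\ln N\to\infty$, a sweep changes each coordinate by $(f+o(1))\ln N$, uniformly on compact subsets of the following regions.

| coordinate | region | dominant row | $f$ |
|---|---|---|---|
| $x$ | $\xi>8$ | 5 | $-16$ |
| $x$ | $(\zeta-25)^+<\xi<8$ | 2 | $-2$ |
| $x$ | $0<\xi<\min(8,\zeta-25)$ | 1 | $+16$ |
| $z$ | $\zeta>70$ | 6 | $-16$ |
| $z$ | $\Gamma(\xi)<\zeta<70$ | 4 | $-10$ |
| $z$ | $0<\zeta<\min(\Gamma(\xi),70)$ | 3 | $+2$ |

The two positive values remain lower bounds when the conditions $\xi>0$ and $\zeta>0$ are dropped.

Call $k$ an *impact* of $x$ if $\tilde x_k\le0$, and let $w_k=x_k-x_{k-1}$. Along regular iterations, (E1) gives

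$$x_k\ge-\mu,\qquad w_{k-1}-\mu\le w_k\le\max(w_{k-1},\mu)+\mu ,\tag{9}$$

and $|w_k-w_{k-1}|\le\mu$ unless $k$ is an impact. The same holds for $z$. Each coordinate thus moves above an inelastic floor at zero, as in time-stepping schemes for impact mechanics [12].

Say that the state is *parked* at $k$ if $x_{k-1},x_k,z_{k-1},z_k\in[-\mu,115\mu]$.

**Lemma III.1.** *Along regular iterations, suppose that $x$ has an impact at $k$, that $z$ has one at $k'>k$, and that $\tilde z_j\le24T_j$ for $k<j\le k'$. Then the state is parked at $k'+1$.*

*Proof:* By (E1), $|z_{k'}|\le\mu$. Hence $\tilde z_{k'+1}\le3\mu$ and $-\mu\le z_{k'+1}\le4\mu$.

Now take $k\le j\le k'+1$. If $\tilde x_j<\mu$, as happens at $j=k$, then $x_j\le2\mu$ and $w_j\le3\mu$. Otherwise every sweep of iteration $j$ starts with $x\ge0$ and $z\le25T_j$, so (E2) gives $w_j\le w_{j-1}-\phi$. Consequently,

$$-\mu\le x_j\le2\mu+\sum_{p\ge1}(3\mu-p\phi)^+\le2\mu+\frac{9\mu^2}{2\phi}<115\mu .\qquad∎$$

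### C. Methods – A self-sustaining cycle

In the cycle, $z$ is accelerated upwards until it meets the threshold $\Gamma$. On the way it launches $x$, which raises the threshold from 46 to 49. By the time $z$ descends, the threshold is back at 46. Thus $z$ gains enough energy to strike the floor, where the impact erases the accumulated errors.

Let $\rho_k=\sum_jX^k_{5j}/r_5$. This ratio equals 1 for every feasible plan.

**Lemma III.2.** *There are constants $N_0$ and $\Theta$, independent of $H$, $L$ and $\eta$, with the following property. Suppose that $N\ge N_0$, that the state is parked at $k_0$, and that*

$$T_{k_0}\ge\Theta\max\big(\phi,\ 1/(\eta^2\phi)\big).\tag{10}$$

*Then it is parked again after at most $14\sqrt{T_{k_0}/\phi}$ iterations. Over these iterations, $\rho_k\le1.01$ always, $\rho_k\ge0.99$ at least once, and $\rho_k\le0.01$ at least one fifteenth of the time.*

*Proof:* Suppose otherwise. Take a sequence of counterexamples along which $N$, $T_{k_0}/\phi$ and $T_{k_0}\eta^2\phi$ tend to infinity.

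Put $h=\sqrt{\phi/T_{k_0}}\to0$. Regard $(x_k,z_k)/T_{k_0}$, interpolated linearly, as a function of $\tau=(k-k_0)h\in[0,14]$. On this interval,

$$1\le T_k/T_{k_0}\le1+14/\sqrt{T_{k_0}\eta^2\phi}\to1 .$$

By (9) and induction, the rescaled speeds are at most $25\tau+o(1)$ and the rescaled positions are at most $2450+o(1)$. All these iterations are therefore regular. A subsequence converges uniformly to a non-negative Lipschitz pair $(\xi,\zeta)$ starting at $(0,0)$.

Each coordinate $q\in\{\xi,\zeta\}$ has three properties.

1. By (9), $q''\ge-25$ as a distribution. So $q$ has one-sided derivatives, and the discrete slopes converge wherever $q$ is differentiable. Where $q>0$ there are eventually no impacts, so $q$ is $C^1$ there.
2. The upper bound in (9) gives $q'(0+)\le0$ and $q'(\tau+)\le\max(q'(\tau-),0)$. Since $q\ge0$, it follows that $q'(\tau+)=0$ whenever $q(\tau)=0$.
3. In the regions of (E3), $q''=f$. The two lower bounds in (E3) hold as distributions, including on the floor. Here (E1) ensures that all $L$ sweeps of an iteration have the same limiting position.

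These properties determine the motion. While $\zeta<46$ we have $\zeta''\ge2$, so $\zeta$ leaves the floor at once and equals $\tau^2$.

For $\tau<5$, $\xi$ is concave wherever it is positive. An excursion from the floor would begin with zero slope, which is impossible. Hence $\xi=0$ on $[0,5]$.

Just after $\tau=5$, we have $\xi=o(\tau-5)$, while $\zeta-25\ge10(\tau-5)$. Thus $\xi''\ge16$, and $\xi$ leaves the floor. Continuing from region to region gives

$$
\xi=\begin{cases}
0&0\le\tau\le5\\
8(\tau-5)^2&5\le\tau\le6\\
16-8(\tau-7)^2&6\le\tau\le8\\
8(\tau-9)^2&8\le\tau\le10\\
16-8(\tau-11)^2&10\le\tau\le12\\
8-16(\tau-12)-(\tau-12)^2&12\le\tau\le\tau_x,
\end{cases}
$$

$$
\zeta=\begin{cases}
\tau^2&0\le\tau\le7\\
49+14(\tau-7)-5(\tau-7)^2&7\le\tau\le10\\
46-16(\tau-10)+(\tau-10)^2&10\le\tau\le\tau_z,
\end{cases}
$$

where $\tau_x=4+6\sqrt2\approx12.49$ and $\tau_z=18-3\sqrt2\approx13.76$. The regions are verified as follows.

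- For $\tau=5+s$ with $0<s\le1$, we have $\zeta-25-\xi=10s-7s^2>0$.
- For $\tau\le6$, we have $\zeta<46$. For $\tau=7-s$ with $0<s\le1$, we have $\zeta-\Gamma(\xi)\le-14s+9s^2<0$.
- On $(7,8]$, $\zeta>49\ge\Gamma(\xi)$. On $[8,10)$, $\zeta>46=\Gamma(\xi)$ and $\zeta-25>8$. The maximum of $\zeta$ is $58.8<70$.
- On $(10,\tau_z]$, $\zeta<46$. On $[12,\tau_z]$, $\zeta\le18$.

The crossings at $\tau=6,7,8,10,12$ have non-zero speed relative to the boundary being crossed. Property 1 therefore carries the motion uniquely into the next region. At $\tau=9$, properties 2 and 3 make $\xi$ leave the floor immediately with zero speed.

At $\tau_x$ and $\tau_z$, the respective coordinates reach zero with negative speed. The discrete sequences must have impacts at times converging to these. Otherwise their limits would be locally $C^1$ and would become negative. Between the two impacts, $\tilde z_k\le24T_k$. By Lemma III.1, the state is parked at a time $\tau_z+o(1)<14$.

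Finally, column 0 receives almost all of row 7, so $c_0/y_0=1+o(1)$. Also $c_1+c_2=o(r_5)$. Thus $\rho_k$ equals, up to $o(1)$, the share of row 5 given to column 0 in the last sweep. By (8), this share tends to 1 at $\tau=1$. It tends uniformly to 0 on $[6.5,7.5]$, where $\xi\ge14$. All the conclusions hold far enough along the subsequence, a contradiction. ∎

### D. Results

**Theorem III.3.** *There are $H$, $N$ and $\eta_*>0$ such that the following holds for the problem above. For every $L\ge1$ and $0<\eta\le\eta_*/L$, iteration (1) from a standard start satisfies*

$$\liminf_k\rho_k\le0.01,\qquad\limsup_k\rho_k\ge0.99,\qquad\limsup_k\frac1k\sum_{j=1}^k\rho_j\le0.95 .$$

*In particular, $X^k$ does not converge, and no cluster point of its running averages is feasible. For every $L$ and every $\eta>0$, the same holds from some positive start $(X^0,v^0)$.*

*Proof:* Suppose that the state is parked at some $k_0$ satisfying (10). That condition persists as $k$ increases, so Lemma III.2 applies indefinitely. A cycle beginning at $k$ has length $O(\sqrt k)=o(k)$, and $\frac{14}{15}(1.01)+\frac1{15}(0.01)<0.95$. This gives all three bounds.

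For arbitrary $\eta$, take any parked state at a sufficiently large $k_0$ as the start. It remains to reach such a state from a standard start.

Fix $H$, and let $N\to\infty$ and $\eta\phi\to0$. Initially $x_0,z_0=O(\ln N)$, with velocities $H/\eta$ and $(H+10)/\eta$. Moreover, $T_k/\phi\ge1/(\eta\phi)\to\infty$ for all $k\ge1$.

While both coordinates lie in $[80T_k,(H+20)T_k]$, (E3) shows that an iteration changes each velocity by $-(16+o(1))\phi$. By induction, uniformly for $1\le k\le k_1=\lfloor(H-100)/(8\eta\phi)\rfloor$,

$$x_k/T_k=H-8\eta\phi k+o(1),\qquad z_k/T_k=H+10-8\eta\phi k+o(1).$$

At $k_1$ these ratios are $100+o(1)$ and $110+o(1)$. Both velocities are $(-H+O(1))/\eta$. Here and below, the implied constants do not depend on $H$.

Now write $k=k_1+s/(\eta\phi)$ with $0\le s\le20$. Until its first impact, a coordinate changes velocity by at most $25\phi$ per iteration, so its velocity remains $(-H+O(1))/\eta$. Also $T_k=(H+O(1))/(8\eta^2\phi)$. Until the respective impacts,

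$$x_k/T_k=100-8s+O(1/H)+o(1),\qquad z_k/T_k=110-8s+O(1/H)+o(1).$$

For large $H$, $x$ therefore has an impact near $s=12.5$, and $z$ has one near $s=13.75$. In between, $\tilde z_k\le24T_k$, and (9) keeps the iterations regular. By Lemma III.1, the state is parked at some $k_0>k_1$. When $\eta\phi\le1$,

$$T_{k_0}\ge\frac{H-100}{8\eta^2\phi}\ge\frac{H-100}{8}\,\phi .$$

Choose $H\ge8\Theta+100$ large enough for these estimates. They then hold for all sufficiently large $N$ and sufficiently small $\eta\phi$, uniformly in $L$. Fixing such an $N\ge N_0$ turns the last condition into $\eta L\le\eta_*$. ∎

**Corollary III.4.** *Divergence from the standard start also occurs between two planar point clouds of equal size, with repeated points allowed, uniform weights and squared Euclidean cost.*

*Proof:* Place the columns at $(0,0)$, $(1,0)$ and $(0,1)$, and row $i$ at $\frac12(1+C_{i0}-C_{i1},\,1+C_{i0}-C_{i2})$. The squared distances equal $C$ up to row constants, which do not affect $X^k$.

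The masses are integers, so repeat each point according to its mass. The iterates of the resulting $R\times R$ problem are constant on blocks. Their block sums follow the $7\times3$ iteration started from $rc^\top$. ∎

## IV. Discussion

The failure is not caused by annealing. Take $L=1$, zero cost, $v^0=\mathbf 1$ and $X^0_{i\cdot}=(1,e^{-a_iT},e^{-b_iT})$ with $T$ large. Then (8) holds with constant $T$, and the initial state is parked. The proof of Lemma III.2 applies unchanged, since the second bound in (10) only served to keep $T_k$ nearly constant. Entropic BDRS can therefore fail even to find a matrix with prescribed marginals.

In that example the iteration is a single analytic map whose Jacobian has spectral radius at most $b<1$ everywhere. A spectral criterion such as the first theorem of [1] must consequently be used with one norm common to all states, as it is in the applications there. The pointwise criterion was already known to fail for constructed maps [13]. Here it fails for an algorithm in practical use.

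### A. Limitations

The constants $\eta_0$, $H$, $N$ and $\eta_*$ come from compactness arguments and have not been computed. The divergent problem is a worst-case construction, so it does not indicate how often the method fails on typical data. All results concern exact arithmetic, and no numerical experiments were performed.

### B. Future work

A bound on $\eta_0$ that is polynomial in the problem data would make Theorem II.2 a practical rule. Inequality (7) also suggests a safeguard: descent can only fail when $\operatorname{osc}\beta$ is large, so limiting the warm start may restore convergence for all $\eta$.

## V. Conclusions

No fixed number of warm-started Sinkhorn sweeps makes the entropic proximal method convergent for all problems and proximal parameters. In particular, the unconditional convergence of Euclidean Douglas–Rachford splitting does not extend to the entropy kernel, even for optimal transport. On any given problem, a sufficiently large constant proximal parameter does give convergence to an exact optimal plan.

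## References

[1] J. S. H. Baxter, "DeepFlow: Two convergent differentiable approaches for pairwise conditional random fields," arXiv:2610.16546, 2026.

[2] Y. Xie, X. Wang, R. Wang and H. Zha, "A fast proximal point method for computing exact Wasserstein distance," *Proc. UAI*, 2019.

[3] S. Ma, L. Xiao and R. Zhao, "Bregman Douglas–Rachford splitting method," arXiv preprint, 2025.

[4] Y. Xu and S. Ma, "GPU-accelerated Bregman Douglas–Rachford splitting for discrete optimal transport," arXiv:2610.04715, 2026.

[5] L. Yang and K.-C. Toh, "Bregman proximal point algorithm revisited: A new inexact version and its inertial variant," *SIAM J. Optim.*, vol. 32, 2022.

[6] H. Wang and A. Banerjee, "Bregman alternating direction method of multipliers," *Proc. NIPS*, 2014.

[7] L. Chizat, "Annealed Sinkhorn for optimal transport: Convergence, regularization path and debiasing," arXiv preprint, 2024.

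[8] J. Franklin and J. Lorenz, "On the scaling of multidimensional matrices," *Linear Algebra Appl.*, vol. 114–115, 1989.

[9] G. Peyré and M. Cuturi, "Computational optimal transport," *Found. Trends Mach. Learn.*, vol. 11, 2019.

[10] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[11] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electron. Lett.*, vol. 6, 1970.

[12] L. Paoli and M. Schatzman, "A numerical scheme for impact problems I: The one-dimensional case," *SIAM J. Numer. Anal.*, vol. 40, 2002.

[13] A. Cima, A. Gasull and F. Mañosas, "The discrete Markus–Yamabe problem," *Nonlinear Anal.*, vol. 35, 1999.

## Appendix A. Supplement for Equation (5)

The case $\lambda_0=1$ is trivial. Otherwise, bound the convex function $|\lambda-\bar\lambda|$ by its chord on $[\lambda_0,1]$. This gives

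$$\frac12\sum_jp_j\frac{|\lambda_j-\bar\lambda|}{\bar\lambda}\le\frac{(1-\bar\lambda)(\bar\lambda-\lambda_0)}{(1-\lambda_0)\bar\lambda}=\frac{1+\lambda_0-\bar\lambda-\lambda_0/\bar\lambda}{1-\lambda_0}\le\frac{(1-\sqrt{\lambda_0})^2}{1-\lambda_0}.\qquad∎$$

## Appendix B. Supplement for Equation (7)

Let $\alpha_\ell$ be the value of $\ln u-\varphi/\eta$ in sweep $\ell$. Then

$$(Y_\ell)_{ij}=X^{k-1}_{ij}\exp\big(\alpha_{\ell,i}+\beta_{\ell-1,j}-\bar C_{ij}/\eta\big).$$

This matrix has row sums $r$ and column sums $y_\ell=c\,e^{-\delta_\ell}$. The matrix $X_\ell$ at the end of the sweep has the same form, with $\beta_\ell$ in place of $\beta_{\ell-1}$. Since $\langle\bar C,\pi\rangle=0$,

$$D_\ell:=\mathrm{KL}(\pi\|X^{k-1})-\mathrm{KL}(\pi\|X_\ell)=\langle r,\alpha_\ell\rangle+\langle c,\beta_\ell\rangle .$$

These numbers are non-decreasing, because $D_{\ell+1}-D_\ell=\mathrm{KL}(r\|X_\ell\mathbf 1)+\mathrm{KL}(c\|y_{\ell+1})$.

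As $X^{k-1}$ has column sums $c$, the log-sum inequality gives $\mathrm{KL}(Y_\ell\|X^{k-1})\ge\mathrm{KL}(y_\ell\|c)=-\langle y_\ell,\delta_\ell\rangle$. Expanding the left side yields

$$D_\ell\ge\langle\bar C,Y_\ell\rangle/\eta+\langle c-y_\ell,\beta_\ell\rangle .$$

Write $\delta=\delta_\ell$ and $\omega=e^{-\delta}-1+\delta\ge0$, and take expectations under $c$. Then

$$\langle c-y_\ell,\beta_\ell\rangle=\operatorname{Cov}(\delta,\beta_\ell)-\mathbf E[\omega\,(\beta_\ell-\mathbf E\beta_\ell)].$$

The covariance equals $\frac12(\operatorname{Var}\beta_\ell-\operatorname{Var}\beta_{\ell-1}+\operatorname{Var}\delta)$.

We have $\mathbf Ee^{-\delta}=1$ and $\operatorname{osc}\delta\le1/2$. Using $e^s\le1+s+s^2$ for $|s|\le1$,

$$\mathbf E\omega=\mathbf E\delta=\ln\mathbf Ee^{-(\delta-\mathbf E\delta)}\le\operatorname{Var}\delta .$$

Since $\beta_\ell-\mathbf E\beta_\ell\le1/4$, it follows that

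$$D_L\ge D_\ell\ge\frac{\langle\bar C,Y_\ell\rangle}\eta+\frac12\big(\operatorname{Var}\beta_\ell-\operatorname{Var}\beta_{\ell-1}\big)+\frac14\operatorname{Var}\delta_\ell .$$

Averaging over $\ell$ gives (7). ∎

## Appendix C. Supplement for Estimates (E1)–(E3)

A sweep adds $\ln(c_1/y_1)-\ln(c_0/y_0)$ to $x$, and $\ln(c_2/y_2)-\ln(c_0/y_0)$ to $z$. Assume $x,z\le MT$. Row 7 gives $y_0\ge N^{38}/3$, while $N^{38}\le c_0\le R\le2N^{38}$. Hence $|\ln(c_0/y_0)|\le\ln6$.

*(E1).* Row 1 gives the lower bound below, and $a_i\ge0$ gives the upper bound:

$$\tfrac13e^{\min(x,0)}\le y_1\le R\,e^{\min(x,0)} .$$

The same bounds hold for $y_2$ in terms of $z$, using row 3. For $N\ge20$, one sweep therefore sends $(x,z)$ to within $25\ln N$ of $(x^+,z^+)$ in each coordinate. The map $x\mapsto x^+$ is idempotent and 1-Lipschitz, so at most $L$ sweeps accumulate an error of at most $\mu$. Regularity keeps every intermediate point below $(M-1)T$.

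*(E2).* If $x\ge0$ and $z\le25T$, column 1 receives at least a third of row 2. The change in $x$ is then at most $\ln(3N^{-2})+\ln6\le-\ln N$.

*(E3).* On a compact subset of a listed region, (8) shows that the column receives a share $1-o(1)$ of the dominant row. It receives a share at most $e^{-\gamma T}$ of every heavier row, for some $\gamma>0$. These contributions are negligible because $T/\ln N\to\infty$, and the lighter rows are negligible because $N\to\infty$.

If $i$ is the dominant row of column $j$, the change is thus $\ln(c_j/r_i)+O(1)$, which gives the table. Positivity of $\xi$ or $\zeta$ is needed only to bound $y_j$ from below. Dropping it therefore preserves the two stated lower bounds on the change. ∎
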